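\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}
\usepackage{fullpage}

\newcommand\R{{\mathbf{R}}}
\newcommand\Z{{\mathbf{Z}}}
\renewcommand\P{{\mathbf{P}}}
\newcommand\E{{\mathbf{E}}}
\newcommand\dist{\operatorname{dist}}
\newcommand\tr{\operatorname{tr}}
\newcommand\diag{\operatorname{diag}}
\newcommand\eps{\varepsilon}
\newcommand\CL{\mathcal{L}}
\newcommand\CP{\mathcal{P}}
\newcommand\CS{\mathcal{S}}
\newcommand\CZ{\mathcal{Z}}
\newcommand\ii{\mathrm{i}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Eigenvalue Gaps of Random Perturbations of Arbitrary Symmetric Matrices}
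\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M_n=M+N_n$, where $M$ is a deterministic real symmetric matrix and $N_n$ is symmetric, with i.i.d.\ non-constant entries above the diagonal and an independent diagonal. We prove that, for large $n$, the spectrum of $M_n$ is simple with probability at least $1-e^{-cn}$, with no bound on $\|M\|$ and no moment assumption. More precisely, if $L\ge n$ and $\log n\le h\le cn$, then the probability that $\|M_n\|\le L$ and two eigenvalues lie within $e^{-Ch}L^{-C\sqrt{h/\log(n/h)}}$ of each other is at most $e^{-h}$. For bounded integer noise, $L\ge n^3$ and $25\log n\le h\le n^{1-\eps}$, this gap size is optimal in the worst case over $M$, up to the value of $C$. This improves a theorem of Luh, Vogel and Yu in the probability, the size of the gap and the size of $M$.
\end{abstract}

\maketitle

\section{Introduction}

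How close can two eigenvalues of a random symmetric matrix be? When the entries are discrete, it is not even clear that the eigenvalues are likely to be distinct. This question arose from the graph isomorphism problem \cite{BGM} and was settled by Tao and Vu \cite{TVsimple}. Nguyen, Tao and Vu \cite{NTV} then gave tail bounds for the gaps. For i.i.d.\ centered subgaussian entries, Campos, Jenssen, Michelen and Sahasrabudhe \cite{CJMSlsv} obtained tail bounds with an exponentially small error term, and hence simple spectrum with probability $1-e^{-\Omega(n)}$. See \cite{Han,SW} for refinements in the centered case.

We consider matrices $M_n=M+N_n$, where $M$ is a deterministic real symmetric $n\times n$ matrix and $N_n$ is symmetric random noise. Write $\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $M_n$ and $\delta_{min}=\min_i(\lambda_{i+1}-\lambda_i)$. When $\|M\|$ is polynomial in $n$, \cite[Theorem 2.6]{NTV} gives an inverse polynomial gap with inverse polynomial failure probability. The strongest result we know that allows both discrete noise and a general large $M$ is due to Luh, Vogel and Yu.

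\begin{theorem}[\cite{LVY}]\label{thm:LVY}
Let the entries of $N_n$ on and above the diagonal be i.i.d., centered and subgaussian with variance $1$. If $\|M\|\le\exp(n^{1/16})$ and $\alpha\ge\exp(-n^{2/15})$, then
\[
\P\Big(\delta_{min}\le (C\|M\|\alpha^{-1}n^{7/6})^{-4\log(\alpha^{-1})/\log n}\Big)\le\alpha .
\]
\end{theorem}

Recently, Liang, Yu and Yu \cite{LYY} proved exponential singularity and rank bounds for symmetric matrices, assuming only a uniform bound on the atoms of the independent entries above the diagonal. Their theorem allows any $M$, and shows that a prescribed number is exponentially unlikely to be an eigenvalue. It does not address a repeated eigenvalue at a random location, or the size of the gaps.

We remove the restriction on $\|M\|$ in Theorem \ref{thm:LVY}, reach exponentially small probabilities, and enlarge the gap. Our assumption on the noise is the following.

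\begin{definition}
Let $\xi$ be a real random variable that is not almost surely constant. A random symmetric matrix $N_n$ has \emph{entry law} $\xi$ if its entries above the diagonal are independent copies of $\xi$, and its diagonal is an arbitrary real random vector independent of those entries.
\end{definition}

\begin{theorem}\label{thm:main}
There are $C,c>0$, depending only on the law of $\xi$, such that the following holds for $n\ge C$. Let $M_n=M+N_n$, where $M$ is any deterministic real symmetric matrix and $N_n$ has entry law $\xi$. Let $L\ge n$ and $e^{-cn}\le\alpha\le 1/n$, and put
\[
h=\log(\alpha^{-1}),\qquad \nu=\alpha^{C}L^{-C\sqrt{h/\log(n/h)}} .
\]
Then
\[
\P\big(\delta_{min}\le\nu\ \text{ and }\ \|M_n\|\le L\big)\le\alpha .
\]
\end{theorem}

Taking $\alpha=e^{-cn}$ and letting $L\to\infty$ gives a statement in which the norm does not appear.

\begin{corollary}
If $N_n$ has entry law $\xi$ and $n\ge C$, then for every deterministic real symmetric $M$, the matrix $M+N_n$ has simple spectrum with probability at least $1-e^{-cn}$.
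\end{corollary}

This is optimal up to $c$, since three given rows of a symmetric sign matrix coincide with probability $e^{-O(n)}$.

For the noise of Theorem \ref{thm:LVY} and large $n$, we have $\P(\|N_n\|>n)\le 2e^{-n}$ \cite[Section 4.4]{Ver}. Thus Theorem \ref{thm:main} gives $\P(\delta_{min}\le\nu)\le\alpha$ with $L=\|M\|+n$, after a change of constants. In the range $\exp(-n^{2/15})\le\alpha\le1/n$ common to both theorems, the order of $\log(1/\nu)$ drops from
\[
\frac{h^2}{\log n}+\frac{h}{\log n}\,\log L\qquad\text{to}\qquad h+\sqrt{\frac{h}{\log n}}\,\log L .
\]
Moreover, the gap is polynomial in $\alpha$ whenever $\log L\le\sqrt{h\log(n/h)}$. We do not optimize $C$, and for $M=0$ and subgaussian noise the bounds of \cite{CJMSlsv,Han,SW} are more precise. For general $M$, both terms in our bound are needed.

\begin{theorem}\label{thm:sharp}
Suppose that all entries of the random symmetric matrix $N_n$ are integers in $[-K,K]$, and that $n$ is large in terms of $K\geq 1$. Let $L\ge n^3$, $0<\alpha\le n^{-25}$ and $h=\log(\alpha^{-1})$. Then there is a deterministic symmetric $M$ such that $\|M_n\|\le L$ always and
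\[
\P\Big(\delta_{min}\le\alpha^{1/8}L^{-\frac1{40}\sqrt{h/\log n}}\Big)>\alpha .
\]
\end{theorem}

So, for bounded integer noise and $L\ge n^3$, Theorem \ref{thm:main} gives the correct order of $\log(1/\nu)$ when $\exp(-n^{1-\eps})\le\alpha\le n^{-25}$, for any fixed $\eps>0$. For smaller $\alpha\ge e^{-cn}$, the exponents of $L$ in the two theorems differ by a factor $O(\sqrt{\log n})$, which we do not remove. The example behind Theorem \ref{thm:sharp} is adapted from Jain, Sah and Sawhney \cite[Theorem 1.4]{JSS}, who found the same square root obstruction for the least singular value of a non-symmetric matrix.

\section{Proof Strategy}\label{sec:strategy}

As in \cite{LVY}, we start from the reduction of \cite{TVsimple,NTV}. Suppose that $\lambda_{i+1}-\lambda_i\le\nu$. Let $v$ be a unit eigenvector for $\lambda_i$, and choose $j$ with $|v_j|\ge n^{-1/2}$. Let $M'$ be obtained from $M_n$ by deleting row and column $j$. Let $v'$ and $x$ be obtained from $v$ and from the $j$th column of $M_n$ by deleting coordinate $j$. Then $(M'-\lambda_i)v'+v_jx=0$. By interlacing, the $i$th eigenvalue of $M'$ lies in $[\lambda_i,\lambda_{i+1}]$. Any corresponding unit eigenvector $w$ therefore satisfies
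\begin{equation}\label{eq:reduction}
|w\cdot x|\le\nu\sqrt n .
\end{equation}
Since $x$ is independent of $M'$, we need to show that eigenvectors are anti-concentrated.

We measure anti-concentration by a quantity $H_t(v)$. Roughly, $e^{-H_t(v)}$ is the probability that $|X\cdot v|\le1$, where $X$ is a random vector with about $tn$ nonzero entries. A constant density $t=\tau$ controls the true noise. In Section \ref{sec:null} we show that if $v$ is any multiple of an eigenvector, $t\le\tau$ and $H_\tau(v)<ctn$, then
\begin{equation}\label{eq:growth}
H_\tau(v)-H_\tau(v/L^{13})\ \ge\ \tfrac13\big(H_\tau(v)-H_t(v)-C\big).
\end{equation}
Comparing neighboring scales is an idea of Tao and Vu \cite{TVcirc}, used for large shifts in \cite{Jain,LVY}. Those arguments gain a fixed amount at each scale. In Section \ref{sec:eigenvectors} we show that, unless $H_\tau$ is already growing quickly, the right side of \eqref{eq:growth} grows linearly with the number of scales. Then $H_\tau$ grows quadratically, which produces the square root in Theorem \ref{thm:main}. This step combines a correlation inequality with Kesten's concentration inequality.

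A union bound over a net of vectors or eigenvalues would have a cost depending on $L$. To prove \eqref{eq:growth}, we instead place $v$ near a random subspace of small dimension, and then locate $v$ and its eigenvalue using a few rows of $M_n$. The subspace comes from sparse auxiliary rows, following Kahn, Koml\'os and Szemer\'edi \cite{KKS} and Tao and Vu \cite{TVsing}. Symmetry is handled by an auxiliary off-diagonal block, as in \cite{CJMSsing}. Liang, Yu and Yu \cite{LYY} combine these two devices to bound the exact rank, and our Proposition \ref{prop:cover} is a metric counterpart of their comparison. To control the losses in the metric setting, we bound the number of directions in which a conditioned auxiliary row degenerates in terms of the derivative $t\,\partial_tH_t$.

\section{Auxiliary Results}

Constants $C,c>0$ depend only on the law of $\xi$, and $n$ is large in terms of this law. Unlabeled constants may change from line to line. We write $\|\cdot\|$ for the Euclidean and operator norms. For $I\subset[n]$, the restriction of $v$ to $I$ is $v_I\in\R^I\subset\R^n$.

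We condition on the diagonal of $N_n$ throughout. Let $\xi'$ be an independent copy of $\xi$. Multiplying $M_n$ by a constant only changes $C$ in Theorem \ref{thm:main}, so we may assume that
\[
p:=\P(1\le|\xi-\xi'|\le2)>0 .
\]
Let $\zeta$ have the law of $\xi-\xi'$ conditioned on this event, and set
\[
\psi(s)=\E(1-\cos\zeta s),\qquad \Psi(y)=\sum_i\psi(y_i),\qquad \tau=10^{-4}p .
\]
We have $|\E e^{\ii s\xi}|^2\le1-p\psi(s)$ and $\P(|\xi-a|\le 1/4)^2\le1-p$. Hence
\begin{equation}\label{eq:xi}
|\E e^{\ii s\xi}|\le e^{-4\tau\psi(s)},\qquad \sup_a\P(|\xi-a|\le1/4)\le e^{-p/2}.
\end{equation}

\subsection{Anti-concentration of Random Variables}
Let $Z_t$ be the sum of a Poisson$(t)$ number of independent copies of $\zeta$. Its characteristic function is $e^{-t\psi}$, and $\P(Z_t=0)\ge e^{-t}$. Let $X_t$ denote a vector of independent copies of $Z_t$, and $g$ a standard Gaussian vector, with dimensions given by the context.

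\begin{definition}
For a real matrix $V$, and in particular for a column vector, put
\[
\rho_t(V)=\E e^{-\|V^TX_t\|^2/2}=\E e^{-t\Psi(Vg)},\qquad H_t(V)=-\log\rho_t(V),\qquad D_t(V)=t\,\partial_tH_t(V).
\]
\end{definition}

The second formula shows that $H_t$ is nondecreasing and concave in $t$, with $H_0=0$. Therefore
\begin{equation}\label{eq:concave}
0\le D_t\le H_t,\qquad H_{t/2}\le H_t-D_t/2 .
\end{equation}
Restricting to the event that $X_t$ vanishes on $J$ gives
\begin{equation}\label{eq:delete}
H_t(v_{I\setminus J})\ge H_t(v_I)-t|I\cap J| .
\end{equation}
If $\boldsymbol\xi$ is a vector of independent copies of $\xi$, then \eqref{eq:xi} gives, for every $a\in\R$,
\begin{equation}\label{eq:smallball}
\P(|\boldsymbol\xi\cdot v-a|\le1)\le 2\,\E e^{-(\boldsymbol\xi\cdot v-a)^2/2}=2\,\E e^{\ii g(\boldsymbol\xi\cdot v-a)}\le2\rho_\tau(v).
\end{equation}

We use one classical result on the concentration function $\CL(Y)=\sup_a\P(|Y-a|\le1/2)$.

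\begin{theorem}[Kesten \cite{Kes}; see also \cite{MR}]\label{thm:kesten}
If $Y_1,\dots,Y_K$ are i.i.d.\ real random variables and $\CL(Y_1)\le1/2$, then $\CL(Y_1+\dots+Y_K)\le C\CL(Y_1)/\sqrt K$, where $C$ is absolute.
\end{theorem}

Note that $\E e^{-Y^2/2}\le C\CL(Y)$ for every $Y$. Suppose that $v$ has $m$ coordinates of absolute value at least $1$. Their contribution to $X_t\cdot v$ is the sum of a Poisson$(tm)$ number of i.i.d.\ symmetric variables of absolute value at least $1$. Conditioning on this number and applying Theorem \ref{thm:kesten}, we get
\begin{equation}\label{eq:LO}
\rho_t(v)\le C/\sqrt{tm}.
\end{equation}

\subsection{A Correlation Inequality}
The next lemma is a form of the inequality of Regev and Stephens-Davidowitz \cite{RSD} for Gaussians on lattices. Passing from lattice Gaussians to Poisson walks is an idea of Price \cite{Pri}. We include a proof by Ginibre's duplication method \cite{Gin}.

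\begin{lemma}\label{lem:corr}
Let $\CZ(Q)=\E e^{-Q(X_t)}$. For positive semidefinite quadratic forms $Q_0,Q_1,Q_2$,
\[
\frac{\CZ(Q_0+Q_1)}{\CZ(Q_0)}\le\frac{\CZ(Q_0+Q_1+Q_2)}{\CZ(Q_0+Q_2)} .
\]
\end{lemma}

\begin{proof}
Let $Y,Y'\in\Z^m$ be independent, with probabilities proportional to $e^{-Q(y)}$ for a positive definite $Q$. For $a,b\in\R^m$, put $F(z)=\sin(a\cdot z/2)\sin(b\cdot z/2)$. Then
\[
\operatorname{Cov}\big(\cos(a\cdot Y),\cos(b\cdot Y)\big)=2\,\E F(Y+Y')F(Y-Y').
\]
The pair $(y+y',y-y')$ ranges over the pairs of integer vectors that are congruent modulo $2$, and $Q(y)+Q(y')=\frac12Q(y+y')+\frac12Q(y-y')$. So the covariance is a positive multiple of
\[
\sum_{u\in\{0,1\}^m}\Big(\sum_{z\in u+2\Z^m}F(z)e^{-Q(z)/2}\Big)^2\ge0 .
\]
Averaging over independent centered Gaussian $a$ and $b$ shows that $e^{-Q_1(Y)}$ and $e^{-Q_2(Y)}$ are nonnegatively correlated, for any positive semidefinite $Q_1,Q_2$. Since $Q_0$ can be absorbed into $Q$, the lemma holds with $X_t$ replaced by any linear image of such a vector $Y$.

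Now take $z_1,z_2,\dots$ in $[-2,2]$ whose empirical distributions converge to the law of $\zeta$. Let $Y_1,\dots,Y_k$ be i.i.d.\ integers with probabilities proportional to $(t/2k)^{y^2}$. The characteristic function of $\sum_{j\le k}z_jY_j$ is
\[
\prod_{j\le k}\Big(1-\frac tk(1-\cos sz_j)+O(k^{-2})\Big)\longrightarrow e^{-t\psi(s)} .
\]
Thus $X_t$ is a weak limit of linear images as above. The functions $e^{-Q}$ are bounded and continuous, so the inequality passes to the limit.
\end{proof}

For disjoint $S_1,S_2\subset[n]$, let $G$ be an $S_1\times S_2$ matrix of independent copies of $Z_\tau$, and define
\begin{equation}\label{eq:q}
q_{S_1,S_2}(v)=\E e^{-(\|Gv_{S_2}\|^2+\|G^Tv_{S_1}\|^2)/2}=\E\exp\Big(-\tau\sum_{i\in S_1,\,j\in S_2}\psi(g_iv_j+g_jv_i)\Big).
\end{equation}

\begin{lemma}\label{lem:increments}
Let $T\ge1$ and $\Delta_t(v)=H_t(v)-H_t(v/T)$.
\begin{enumerate}[(a)]
\item For every $I$ and every positive integer $K$, we have $0\le\Delta_t(v_I)\le\Delta_t(v)\le\Delta_{Kt}(v)$.
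\item If $|S_1|=|S_2|=d$, then $q_{S_1,S_2}(v/T)\le e^{2d\Delta_\tau(v)}q_{S_1,S_2}(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first inequality in (a) is clear. For the second, apply Lemma \ref{lem:corr} with $Q_0(x)=(x\cdot v)^2/(2T^2)$, $Q_1(x)=(1-T^{-2})(x\cdot v)^2/2$ and $Q_2(x)=s\|x_{I^c}\|^2$, and let $s\to\infty$. The third follows from the second, because $H_{Kt}(v)$ is the value of $H_t$ on the concatenation of $K$ copies of $v$.

For (b), let $l_1,\dots,l_{2d}$ be the coordinates of $(Gv_{S_2},G^Tv_{S_1})$, viewed as linear forms in $G$. Change $\sum_i l_i^2/(2T^2)$ into $\sum_i l_i^2/2$ one term at a time. By Lemma \ref{lem:corr}, step $i$ multiplies $\CZ$ by at least $\E e^{-l_i^2/2}/\E e^{-l_i^2/(2T^2)}$. This ratio is $e^{-\Delta_\tau(v_{S_1})}$ or $e^{-\Delta_\tau(v_{S_2})}$, and is at least $e^{-\Delta_\tau(v)}$ by (a).
\end{proof}

The correlation inequality also lets us apply Theorem \ref{thm:kesten} between two scales.

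\begin{lemma}\label{lem:twoscale}
Let $K$ be a positive integer and $0\le a<b$. If $H_t(bv)-H_t(av)\ge1$, then
\[
H_{Kt}(bv)-H_{Kt}(av/\sqrt K)\ge H_t(bv)-H_t(av)+\tfrac12\log K-C_{\ref{lem:twoscale}} .
\]
\end{lemma}

\begin{proof}
Let $\sigma_1,\dots,\sigma_K$ be independent copies of $X_t\cdot v$, with sum $\sigma$, and put $\beta=\sqrt{b^2-a^2}$. Since $b^2\ge a^2/K+\beta^2$ and $\sigma^2/K\le\sum_i\sigma_i^2$, Lemma \ref{lem:corr} gives
\[
\frac{\rho_{Kt}(bv)}{\rho_{Kt}(av/\sqrt K)}
\le\frac{\E e^{-a^2\sigma^2/(2K)-\beta^2\sigma^2/2}}{\E e^{-a^2\sigma^2/(2K)}}
\le\frac{\E e^{-a^2\sum_i\sigma_i^2/2-\beta^2\sigma^2/2}}{\E e^{-a^2\sum_i\sigma_i^2/2}}
=\E e^{-(Y_1+\dots+Y_K)^2/2}.
\]
Here the $Y_i$ are independent, and each has the law of $\beta\sigma_1$ under the density $e^{-a^2\sigma_1^2/2}/\rho_t(av)$. The characteristic function of $Y_1$ at $s$ is $\E e^{-t\Psi((\beta s+ag)v)}/\rho_t(av)$, which is nonnegative. Hence $\E e^{-(Y_1-x)^2/2}$ is largest at $x=0$, and
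\[
\CL(Y_1)\le e^{1/8}\,\E e^{-Y_1^2/2}=e^{1/8}\frac{\rho_t(bv)}{\rho_t(av)}\le e^{-7/8}<\frac12 .
\]
By Theorem \ref{thm:kesten}, $\E e^{-(Y_1+\dots+Y_K)^2/2}\le CK^{-1/2}\rho_t(bv)/\rho_t(av)$. Take logarithms.
\end{proof}

\subsection{Tilted Random Vectors}
Let $\E^V$ denote expectation after the law of $X_t$ has been tilted by the density $e^{-\|V^TX_t\|^2/2}/\rho_t(V)$. When several independent vectors are present, each is tilted separately. Call a vector $v$ \emph{$t$-balanced} if deleting any one coordinate decreases $H_t(v)$ by at most $t/8$.

\begin{lemma}\label{lem:tilt}
Let $0<t\le\tau$, let $V$ have $m$ rows, and let $\Sigma=\E^VX_tX_t^T$.
\begin{enumerate}[(a)]
\item $\E^V\|X_t\|^2\le4tm$ and $\E^V\|X_t\|^4\le C(t^2m^2+tm)$.
\item At most $10D_t(V)/t$ eigenvalues of $\Sigma$ are smaller than $t/2$.
\item If $V=v$ is a $t$-balanced vector, then at most $32D_t(v)$ eigenvalues of $\Sigma$ are smaller than $t/4$.
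\end{enumerate}
\end{lemma}

\begin{proof}
Let $\langle\cdot\rangle$ be the average over $y=Vg$ with density $e^{-t\Psi(y)}/\rho_t(V)$. Then $D_t=t\sum_i\langle\psi(y_i)\rangle$. Differentiating $\E e^{\ii y\cdot X_t}=e^{-t\Psi(y)}$ twice and averaging over $g$ gives
\[
\Sigma=t\diag\big(\langle\psi''(y_i)\rangle\big)-\Xi,\qquad \Xi=t^2\langle\nabla\Psi\,\nabla\Psi^T\rangle\succeq0 .
\]
As $1\le|\zeta|\le2$, we have $1-4\psi\le\psi''\le4$ and $(\psi')^2\le8\psi$. This gives $\tr\Sigma\le4tm$, and
\begin{equation}\label{eq:cov}
\Sigma\succeq tI-4t\diag\big(\langle\psi(y_i)\rangle\big)-\Xi,\qquad \tr\Xi\le8tD_t .
\end{equation}
In the same way, $\E^V(X_t)_i^2(X_t)_j^2=\langle e^{t\Psi}\partial_i^2\partial_j^2e^{-t\Psi}\rangle$. The first four derivatives of $\psi$ are bounded, so this is $O(t^2)$ for $i\ne j$ and $O(t)$ for $i=j$. This proves (a).

The matrix subtracted from $tI$ in \eqref{eq:cov} is positive semidefinite with trace at most $5D_t$, which proves (b). In case (c), Jensen's inequality gives
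\[
e^{t\langle\psi(y_i)\rangle}\le\langle e^{t\psi(y_i)}\rangle=\rho_t(v_{[m]\setminus\{i\}})/\rho_t(v)\le e^{t/8}.
\]
So $\Sigma\succeq(t/2)I-\Xi$, and at most $32D_t$ eigenvalues of $\Xi$ exceed $t/4$.
\end{proof}

We will use (b) and (c) as follows. If at most $r$ eigenvalues of $\Sigma$ are smaller than $s$, then every orthogonal projection $\Pi$ satisfies
\begin{equation}\label{eq:proj}
\E^V\|\Pi X_t\|^2=\tr(\Pi\Sigma)\ge s(\operatorname{rank}\Pi-r).
\end{equation}

\subsection{Counting Lemmas}
We cover approximate kernels by neighborhoods of subspaces.

\begin{lemma}\label{lem:grid}
Let $B$ be a linear map on a subspace $E\subset\R^n$ whose $m$ largest singular values $s_1,\dots,s_m$ are positive, and let $a>0$. There is a family of at most $\prod_{i\le m}(1+s_i^{-1})$ subspaces of $E$, each of dimension at most $\dim E-m+1$, such that every $x\in E$ with $\|Bx\|\le a$ is within $a\sqrt n$ of one of them.
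\end{lemma}

\begin{proof}
In a basis of right singular vectors, $|x_i|\le a/s_i$ for $i\le m$. So $x_i$ is within $a$ of one of $\lceil s_i^{-1}\rceil$ fixed numbers. For each point of the resulting grid, take the span of that point and the last $\dim E-m$ basis vectors.
\end{proof}

The next estimate bounds the average size of this family for a square auxiliary matrix. It takes the place of the inverse Littlewood--Offord counting theorem in \cite{LVY}.

\begin{lemma}\label{lem:counting}
Let $G$ be a $d\times d$ matrix of independent copies of $Z_\tau$, with $d$ large, and let $0\le h\le\tau d/2000$. Then
\[
w(G):=\frac{\det(I+G^TG)}{\det(e^{-2h}I+G^TG)}\qquad\text{satisfies}\qquad \E\, w(G)\le C^d .
\]
\end{lemma}

\begin{proof}
On $\R^{d\times2}$ let $d\mu(V)=(2\pi)^{-d}\exp(-e^{-2h}\|V\|_{HS}^2/2)\,dV$. This measure has total mass $e^{2hd}$. For any $d\times d$ matrix $B$ with rows $B_i$,
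\begin{equation}\label{eq:gauss}
\det(e^{-2h}I+B^TB)^{-1}=\int\prod_{i=1}^d e^{-\|V^TB_i\|^2/2}\,d\mu(V).
\end{equation}
Hadamard's inequality gives $\det(I+G^TG)\le\prod_i(1+\|G_i\|^2)$. By \eqref{eq:gauss} and Lemma \ref{lem:tilt}(a),
\[
\E\, w(G)\le(1+4\tau d)^d\int\rho_\tau(V)^d\,d\mu(V).
\]
It suffices to bound the integral by $(C/d)^d$. Put $\theta=2h+\log d\le\tau d/500$. The set where $H_\tau(V)>\theta$ contributes at most $d^{-d}$.

Let $m=\lceil d/2\rceil$. Let $B$ have independent rows, the first $m$ distributed as $X_{\tau/2}$ and the other $d-m$ as $X_\tau$. Multiplying \eqref{eq:gauss} by the determinant and taking expectations gives
\begin{equation}\label{eq:identity}
\int\rho_{\tau/2}(V)^m\rho_\tau(V)^{d-m}\,\E^V\det(e^{-2h}I+B^TB)\,d\mu(V)=1 .
\end{equation}
Fix $V$ with $H_\tau(V)\le\theta$, and put $D=D_\tau(V)$ and $r=\lfloor10D/\tau\rfloor\le d/50$. Let $Y_i$ be the squared distance from $B_i$ to the span of the earlier rows. We bound its tilted expectation, given those rows, by Lemma \ref{lem:tilt}(b) and \eqref{eq:proj}. For $i\le m$ it is at least $(\tau/4)(d-i+1-d/25)\ge\tau d/10$, because $20D_{\tau/2}(V)/\tau\le d/25$. For $m<i\le d-r$ it is at least $(\tau/2)(d-r-i+1)$. Hence
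\[
\E^V\det(e^{-2h}I+B^TB)\ge e^{-2hr}\,\E^V\prod_{i\le d-r}Y_i\ge e^{-2hr}\Big(\frac{\tau}{10}\Big)^d(d-r)!\ge\Big(\frac{\tau d}{10e}\Big)^de^{-\theta r}.
\]
Here $\theta r\le Dd/50$, whereas $\rho_{\tau/2}(V)^m\ge e^{Dd/4}\rho_\tau(V)^m$ by \eqref{eq:concave}. So the integrand in \eqref{eq:identity} is at least $(\tau d/(10e))^d\rho_\tau(V)^d$ whenever $H_\tau(V)\le\theta$. The required bound follows.
\end{proof}

\subsection{Sparse Vectors}
A finite family of vectors of rank $k$ contains $k$ members of which every member is a linear combination with coefficients in $[-1,1]$. Indeed, choose $k$ members spanning the largest volume and apply Cramer's rule. We call such a subfamily \emph{dominant}. The next lemma is a quantitative form of the row selection argument of Koml\'os (see \cite{KKS}).

\begin{lemma}\label{lem:sparse}
There is a constant $\gamma\in(0,1/100]$ with the following property. For each $R\subset[n]$ with $|R|\ge2n/5$, the event
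\[
\CS_R=\Big\{\|x\|_\infty\le4n\|(M_nx)_{R\setminus F}\|_\infty\ \text{ for all }F\subset[n]\text{ with }|F|\le\gamma n\text{ and all }x\in\R^F\Big\}
\]
has probability at least $1-e^{-cn}$.
\end{lemma}

\begin{proof}
Fix $F$. The $(R\setminus F)\times F$ block $A$ of $M_n$ has independent entries. Suppose that $\|Ax\|_\infty<1/(4n)$ for some $x$ with $\|x\|_\infty=1$. Let $J$ index a dominant family of rows of $A$, so that $|J|\le|F|$. Let $x'$ be the first point, in a fixed dense sequence on the $\ell_\infty$ unit sphere, with $\|(Ax')_J\|_\infty<1/(4n)$. Then $\|Ax'\|_\infty\le1/4$.

For fixed $J$, the vector $x'$ depends only on the rows of $A$ in $J$. At least $n/3$ rows remain. By \eqref{eq:xi}, each satisfies $|(Ax')_i|\le1/4$ with conditional probability at most $e^{-p/2}$, independently of the others. Thus $\P(\CS_R^c)\le\big(\sum_{k\le\gamma n}\binom nk\big)^2e^{-pn/6}$, and it remains to take $\gamma$ small.
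\end{proof}

\section{Structure of Null-vectors}\label{sec:null}

Put $c_0=\min\{\gamma/8,10^{-5}\}$. In this section we fix parameters
\begin{equation}\label{eq:params}
0<t\le\tau,\qquad 1\le h\le c_0tn,\qquad L\ge n,\qquad T=L^{13},
\end{equation}
and write $\Delta(v)=H_\tau(v)-H_\tau(v/T)$. No constant depends on $t$, $h$ or $L$. We call $v\in\R^n$ \emph{rich} if
\[
H_\tau(v)<h\qquad\text{and}\qquad H_\tau(v)-H_t(v)>3\Delta(v)+C_{\ref{prop:rich}} .
\]
There is no restriction on the length of $v$, so the following statement treats all scales at once.

\begin{proposition}\label{prop:rich}
If the constant $C_{\ref{prop:rich}}$ is large enough, then
\[
\P\big(\|M_n\|\le L,\text{ and }\|(M_n-\lambda)v\|<1\text{ for some }\lambda\in[-L,L]\text{ and some rich }v\big)\le e^{-cn}.
\]
\end{proposition}

We begin by sorting the rich vectors. Given a rich $v$, choose $F\subset[n]$ minimizing $H_t(v_{F^c})+t|F|/8$, and put $r=\lfloor32D_t(v_{F^c})\rfloor$. We call $(F,r)$ the \emph{type} of $v$. By minimality, $v_{F^c}$ is $t$-balanced, and
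\begin{equation}\label{eq:type}
H_t(v_{F^c})\le H_t(v)-t|F|/8,\qquad |F|\le8h/t\le\gamma n,\qquad r\le32h .
\end{equation}

Until the proof of Proposition \ref{prop:rich}, fix a type $(F,r)$ and a partition $[n]=S\sqcup R$ with $|S|,|R|\ge2n/5$. Fix disjoint sets $S_1,S_2\subset S\setminus F$ of size $d=\lfloor|S\setminus F|/2\rfloor\ge n/6$, and abbreviate $q=q_{S_1,S_2}$.

Our first task is to place $v_{F^c}$ near a subspace of dimension at most $r+1$. The next lemma does so when a larger subspace is already available.

\begin{lemma}\label{lem:refine}
Let $E\subset\R^{F^c}$ be a subspace of dimension $k\ge n/4$. There is a random subspace $W$ of dimension at most $r+1$ with the following property. If $v$ is rich of type $(F,r)$, and $x=v_{F^c}$ satisfies $\dist(x,E)\le n^{3/2}$, then
\[
\P\big(\dist(x,W)\le n^5\big)\ge\exp\big(-kH_t(x)+nr/640-Cn\big).
\]
\end{lemma}

\begin{proof}
Put $m=k-r$ and $m_1=\lceil n/10\rceil\le m$. Let $B$ have independent rows $B_1,\dots,B_m\in\R^{F^c}$, the first $m_1$ distributed as $X_{t/2}$ and the rest as $X_t$. If $B|_E$ has rank $m$, choose $W$ uniformly from the family given by Lemma \ref{lem:grid} with $a=2n^4$. Otherwise let $W=\{0\}$. This construction does not depend on $v$.

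Call a row \emph{tame} if $|B_i\cdot x|\le n$ and $\|B_i\|\le n^2$. If all rows are tame, the projection $x'$ of $x$ onto $E$ satisfies $\|Bx'\|\le2n^4$. Some member of the family is then within $2n^{9/2}+n^{3/2}\le n^5$ of $x$. Project the rows onto $E$, and let $Y_i$ be the squared distance from the $i$th projected row to the span of the earlier ones. Put $A_i=1+\|B_i\|^2\ge Y_i$. In terms of the singular values $s_i$ of $B|_E$, each member of the family is chosen with probability at least
\[
\prod_{i\le m}\frac{s_i}{1+s_i}\ge2^{-m}\prod_{i\le m}\frac{s_i^2}{1+s_i^2}\ge2^{-m}\prod_{i\le m}\frac{Y_i}{A_i},
\]
where the last step is Hadamard's inequality. The last product vanishes if $B|_E$ has rank less than $m$. The tilting densities are at most $1/\rho_{t/2}(x)$ and $1/\rho_t(x)$ respectively, so
\begin{equation}\label{eq:refine}
\P\big(\dist(x,W)\le n^5\big)\ge2^{-m}\rho_{t/2}(x)^{m_1}\rho_t(x)^{m-m_1}\;\E^x\prod_{i\le m}\frac{Y_i}{A_i}\mathbf 1_{\{B_i\text{ tame}\}} .
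\end{equation}

Condition on the rows before $B_i$, and put $j=m-i+1$. If $i>m_1$, then Lemma \ref{lem:tilt}(c) and \eqref{eq:proj} give $\E^xY_i\ge tj/4$. If $i\le m_1$, we use Lemma \ref{lem:tilt}(b) and $20D_{t/2}(x)/t\le20h/t\le n/100$ to get
\[
\E^xY_i\ge\frac t4\Big(k-\frac n{10}-\frac n{100}\Big)\ge\frac{tj}8 .
\]
Since $tn\ge1$, Lemma \ref{lem:tilt}(a) gives $\E^xA_i^2\le Ct^2n^2$. By Cauchy--Schwarz,
\[
\E^x\frac{Y_i}{A_i}\ge\frac{(\E^xY_i)^2}{\E^xY_iA_i}\ge\frac{(\E^xY_i)^2}{\E^xA_i^2}\ge c\,\frac{j^2}{n^2}.
\]
The tilted probability that $B_i$ is not tame is at most $e^{h-n^2/2}+4n^{-3}$, and $Y_i/A_i\le1$. So the same bound holds, with a smaller $c$, after inserting the indicator.

The expectation in \eqref{eq:refine} is therefore at least $c^m(m!/n^m)^2\ge e^{-Cn}$. Finally, \eqref{eq:concave} and $D_t(x)\ge r/32$ give
\[
\rho_{t/2}(x)^{m_1}\rho_t(x)^{m-m_1}\ge\exp\big(-kH_t(x)+nr/640\big). \qedhere
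\]
\end{proof}

\begin{proposition}\label{prop:cover}
There is a random subspace $W$ of dimension at most $r+1$ such that every rich $v$ of type $(F,r)$ satisfies
\[
\P\big(\dist(v,\R^F+W)\le n^5\big)\ge\pi(v):=q(v)\exp\big(-|R|H_t(v_{F^c})+nr/640-C_{\ref{prop:cover}}n\big).
\]
\end{proposition}

\begin{proof}
Let $G$ be as in \eqref{eq:q}, with singular values $s_1,\dots,s_d$, of which $u$ are smaller than $e^{-h}$. Define $\widetilde Gx=(Gx_{S_2},G^Tx_{S_1})$ on $\R^{F^c}$. The singular values of $\widetilde G$ are the $s_i$, each repeated twice, together with zeros. Apply Lemma \ref{lem:grid} to $\widetilde G$ with $m=2(d-u)$ and $a=n$. We obtain a family $\mathcal F(G)$ of subspaces of dimension at most
\[
|F^c|-2d+2u+1\le|R|+2u+2 .
\]
Enlarging them if necessary, we may assume that they also have dimension at least $n/4$. Comparing factors one at a time with the function $w$ of Lemma \ref{lem:counting}, we find
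\begin{equation}\label{eq:family}
e^{2uh}|\mathcal F(G)|\le e^{2uh}\prod_{s_i\ge e^{-h}}(1+s_i^{-1})^2\le4^d\prod_{i\le d}\frac{1+s_i^2}{e^{-2h}+s_i^2}=4^dw(G).
\end{equation}

Now sample $G$ from its law weighted by $w(G)/\E w$. Choose $E\in\mathcal F(G)$ uniformly, and then choose $W$ by Lemma \ref{lem:refine}. Put $x=v_{F^c}$. If $\|\widetilde Gx\|\le n$, some member of $\mathcal F(G)$ is within $n^{3/2}$ of $x$. Since $H_t(x)\le h$, Lemma \ref{lem:refine} and \eqref{eq:family} give
\[
\P\big(\dist(x,W)\le n^5\big)\ge\frac{\P(\|\widetilde Gx\|\le n)}{4^de^{2h}\,\E w}\exp\big(-|R|H_t(x)+nr/640-Cn\big),
\]
where $G$ has its original law on the right. By \eqref{eq:params}, Lemma \ref{lem:counting} applies, and so the denominator is at most $e^{Cn}$. Also $q(v)\ge\P(G=0)\ge e^{-\tau d^2}$, so the numerator is at least $q(v)-e^{-n^2/2}\ge q(v)/2$.
\end{proof}

We next compare $\pi(v)$ with the probability that $v$ is an approximate null-vector. Say that the partition $S\sqcup R$ is \emph{fair} for $v$ if
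\[
H_{4\tau}(v_S/T)\ge H_\tau(v/T)-2 .
\]
Call $J\subset[n]$ \emph{admissible} if $|J|\le|F|+r+2$ and $|J\cap S|\le r+2$.

\begin{lemma}\label{lem:single}
Suppose that $C_{\ref{prop:rich}}\ge\frac52(C_{\ref{prop:cover}}+8)$. Let $v$ be rich of type $(F,r)$, let the partition be fair for $v$, and let $J$ be admissible. Then, for every $\lambda\in\R$,
\[
\P\big(\|(M_n-\lambda)v\|\le T\ \big|\ \text{the rows of $M_n$ in }J\big)\le e^{-5n}\pi(v).
\]
\end{lemma}

\begin{proof}
Denote the conditional probability by $\omega$, and put $y=v/T$. Let $g$ be standard Gaussian on $I=(R\cup S_1\cup S_2)\setminus J$ and zero elsewhere. By \eqref{eq:xi}, under the conditional law,
\[
\omega\le2\,\E e^{-\|((M_n-\lambda)y)_I\|^2/2}=2\,\E e^{\ii g\cdot(M_n-\lambda)y}\le2\,\E\exp\Big(-4\tau\sum_{i<j,\ i,j\notin J}\psi(g_iy_j+g_jy_i)\Big).
\]
Keep only the pairs joining $R\setminus J$ to $S\setminus J$ and those joining $S_1\setminus J$ to $S_2\setminus J$. On the latter, lower the coefficient $4\tau$ to $\tau$. For a scalar Gaussian $g_i$ and any vectors $z,a$,
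\[
\E e^{-4\tau\Psi(g_iz+a)}=\E\, e^{\ii a\cdot X_{4\tau}}e^{-(z\cdot X_{4\tau})^2/2}\le\rho_{4\tau}(z).
\]
Integrating first over the $g_i$ with $i\in R\setminus J$, we obtain
\[
\omega\le2\,\rho_{4\tau}(y_{S\setminus J})^{|R\setminus J|}\,q_{S_1\setminus J,S_2\setminus J}(y).
\]
The rows and columns of $G$ indexed by $J$ all vanish with probability at least $e^{-\tau d(r+2)}$. With Lemma \ref{lem:increments}(b), this gives
\[
q_{S_1\setminus J,S_2\setminus J}(y)\le e^{\tau d(r+2)}q(y)\le e^{\tau d(r+2)+2d\Delta(v)}q(v).
\]
Fairness and \eqref{eq:delete} give $H_{4\tau}(y_{S\setminus J})\ge H_\tau(v)-\Delta(v)-2-4\tau(r+2)$. Since $H_\tau(v)<h$ and $|R|+2d\le n$,
\[
\log\omega\le\log q(v)-|R|H_\tau(v)+n\Delta(v)+(|F|+r)h+5\tau nr+3n .
\]
Using \eqref{eq:type} and $|R|\ge2n/5$, we conclude that
\[
\log\frac{\pi(v)}\omega\ge\frac{2n}5\big(H_\tau(v)-H_t(v)\big)-n\Delta(v)+|F|\Big(\frac{tn}{20}-h\Big)+r\Big(\frac n{640}-h-5\tau n\Big)-(C_{\ref{prop:cover}}+3)n .
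\]
The coefficients of $|F|$ and $r$ are nonnegative by \eqref{eq:params} and $\tau\le10^{-4}$. As $v$ is rich, the right side is at least $(\frac25C_{\ref{prop:rich}}-C_{\ref{prop:cover}}-3)n\ge5n$.
\end{proof}

The last step handles all values of $\lambda$ and all vectors near a given subspace, at a cost independent of $L$.

\begin{lemma}\label{lem:locate}
Let $U=\R^F+W$, where $W$ is a fixed subspace of dimension at most $r+1$. Let $\CP$ be a finite set of pairs $(\lambda,v)$ with $|\lambda|\le L$ and $\dist(v,U)\le n^5$. Suppose that, for every pair in $\CP$ and every admissible $J$, the conditional probability of $\|(M_n-\lambda)v\|\le T$ given the rows in $J$ is at most $\omega$. Then
\[
\P\big(\CS_R,\ \|M_n\|\le L,\text{ and }\|(M_n-\lambda)v\|\le1\text{ for some }(\lambda,v)\in\CP\big)\le3^n\omega .
\]
\end{lemma}

\begin{proof}
Suppose that the event occurs with the pair $(\lambda,v)$. Put $B=M_n-\lambda$, so that $\|B\|\le2L$. Let $\Pi$ be the orthogonal projection onto $U^\perp$.

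\emph{Selecting rows.} Let $J_0\subset R\setminus F$ index a dominant family of rows of the $(R\setminus F)\times F$ block of $M_n$, which is also the corresponding block of $B$. On $\CS_R$, we have $|J_0|=|F|$ and
\begin{equation}\label{eq:J0}
\|z\|\le4n^{5/2}\|(Bz)_{J_0}\|\qquad(z\in\R^F).
\end{equation}
Hence $U=\R^F\oplus U'$, where $U'=\{x\in U:(Bx)_{J_0}=0\}$ has dimension at most $r+1$. Let $J_1$ index a dominant family among the rows of $B$, viewed as functionals on $U'$. Then $|J_1|\le r+1$. Put $J=J_0\cup J_1$. We claim that
\begin{equation}\label{eq:dominate}
\|Bx\|_\infty^2\le L^{14}\big(\|(Bx)_J\|^2+\|\Pi x\|^2\big)\qquad(x\in\R^n).
\end{equation}
By homogeneity, it suffices to show that $\|Bx\|_\infty\le L^7$ when the bracket is at most $1$. Write $x=\Pi x+z+x'$ with $z\in\R^F$ and $x'\in U'$. Then $\|(Bz)_{J_0}\|\le1+2L$, so \eqref{eq:J0} gives $\|x-x'\|\le L^4$. Thus $\|(Bx')_{J_1}\|\le1+2L^5$, and dominance gives $\|Bx\|_\infty\le2L^5+n(1+2L^5)\le L^7$.

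\emph{Selecting a pair.} For $i\in[n]$, let $\Lambda_i$ be the closed set of $\mu\in\R$ for which the quadratic form
\[
x\longmapsto L^{14}\big(\|((M_n-\mu)x)_J\|^2+\|\Pi x\|^2\big)-((M_n-\mu)x)_i^2
\]
is positive semidefinite. Given $J$, this set depends only on the rows in $J\cup\{i\}$. A symmetric matrix is positive semidefinite exactly when all elementary symmetric functions of its eigenvalues are nonnegative. Here the $k$th such function is a polynomial in $\mu$ of degree at most $2k$. So $\Lambda_i$ has at most $n(n+1)$ boundary points.

By \eqref{eq:dominate}, $\lambda$ belongs to $[-L,L]\cap\bigcap_i\Lambda_i$. Let $\lambda_0$ be the left endpoint of its connected component in this set. Then $\lambda_0$ is either $-L$ or a boundary point of some $\Lambda_i$. Order $\CP$ in advance so that the first coordinate is nondecreasing. Let $(\lambda^*,v^*)$ be the first pair satisfying
\[
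\lambda^*\ge\lambda_0,\qquad\|((M_n-\lambda^*)v^*)_J\|\le1 .
\]
The pair $(\lambda,v)$ satisfies these conditions, so $\lambda^*\in[\lambda_0,\lambda]$. In particular $\lambda^*$ lies in every $\Lambda_i$, and
\[
\|(M_n-\lambda^*)v^*\|\le\sqrt n\,L^7\sqrt{1+n^{10}}\le T .
\]

\emph{The union bound.} Fix $J$, the index $i$, and the position of $\lambda_0$ in the ordered set $\{-L\}\cup\partial\Lambda_i$. There are at most $2^nn(n^2+n+1)\le3^n$ choices. For each choice that can arise, $J\cup\{i\}$ is admissible, and the rule above determines $(\lambda^*,v^*)$, when it exists, from the rows in $J\cup\{i\}$. Each choice therefore contributes at most $\omega$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rich}]
The rich vectors form an open set, so we may restrict to rational $\lambda$ and $v$. By monotone convergence, it suffices to bound uniformly the probability $P$ of the event restricted to a finite set $\CP$ of pairs $(\lambda,v)$ with $|\lambda|\le L$ and $v$ rich.

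Let $S$ be a uniformly random subset of $[n]$, and $R$ its complement. Since $(1+e^{-s})/2\le e^{-s/4}$ for $0\le s\le2$, every $y$ satisfies
\[
\E_S\,\rho_{4\tau}(y_S)=\E_g\prod_i\frac{1+e^{-4\tau\psi(gy_i)}}2\le\rho_\tau(y).
\]
By Markov's inequality, for any given $v$ the partition is fair for $v$ and has $|S|,|R|\ge2n/5$ with probability at least $1-e^{-2}-o(1)\ge1/2$. By Fubini's theorem, we may fix a partition with $|S|,|R|\ge2n/5$ such that the event retains probability at least $P/2$ when we keep only the pairs for which the partition is fair.

We have $e^{-n^2}\le\pi(v)\le1$ for every rich $v$. Split the remaining pairs into at most $2^nn^3$ classes, in each of which the type $(F,r)$ is fixed and $\pi(v)\in[\pi_0,e\pi_0]$ for some $\pi_0$. For one class, let $\mathcal E$ be the event that $\CS_R$ holds, $\|M_n\|\le L$, and some pair in the class has $\|(M_n-\lambda)v\|\le1$.

Take $W$ from Proposition \ref{prop:cover}, independently of $M_n$. Given any $M_n$ in $\mathcal E$, with probability at least $\pi_0$ some pair witnessing $\mathcal E$ has $\dist(v,\R^F+W)\le n^5$. Given $W$ instead, Lemmas \ref{lem:single} and \ref{lem:locate} bound the probability that $\mathcal E$ has such a witness by $3^ne^{1-5n}\pi_0$. Hence $\P(\mathcal E)\le3^ne^{1-5n}$. Summing over the classes and using Lemma \ref{lem:sparse},
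\[
P\le2\,\P(\CS_R^c)+2n^3\,6^ne^{1-5n}\le e^{-cn}. \qedhere
\]
\end{proof}

\section{Structure of Eigenvectors}\label{sec:eigenvectors}

We now iterate Proposition \ref{prop:rich} over the multiples of an eigenvector.

\begin{theorem}\label{thm:eigenvector}
Let $M_n$ be as in Theorem \ref{thm:main}. Let $L\ge n$ and $\log n\le h\le c_{\ref{thm:eigenvector}}n$, and put
\[
\eta=\exp\Big(-C_{\ref{thm:eigenvector}}\Big(h+\sqrt{h/\log(n/h)}\,\log L\Big)\Big).
\]
With probability at least $1-e^{-cn}$, either $\|M_n\|>L$ or every unit eigenvector $v$ of $M_n$ satisfies
\[
\sup_{a\in\R}\P_{\boldsymbol\xi}\big(|\boldsymbol\xi\cdot v-a|\le\eta\big)\le2e^{-h}.
\]
\end{theorem}

\begin{proof}
Set
\[
K=\lfloor c_0\tau n/h\rfloor,\qquad t=\tau/K,\qquad \ell=\tfrac12\log K,\qquad b=\log T=13\log L .
\]
If $c_{\ref{thm:eigenvector}}$ is small enough, then \eqref{eq:params} holds and
\[
\tfrac14\log(n/h)\le\ell\le\log n,\qquad \ell\ge20\,(1+C_{\ref{lem:twoscale}}+C_{\ref{prop:rich}}).
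\]
Assume that $\|M_n\|\le L$, that $\CS_{[n]}$ holds, and that the event in Proposition \ref{prop:rich} does not occur. The last two assumptions fail with probability at most $e^{-cn}$. The rest of the argument is deterministic.

Let $v$ be a unit eigenvector with eigenvalue $\lambda$. Define
\[
f_\tau(u)=H_\tau(e^uv),\qquad f_t(u)=H_t(e^uv),\qquad \Gamma(u)=f_\tau(u)-f_t(u).
\]
All three functions are nonnegative, and they are nondecreasing by Lemma \ref{lem:increments}(a). Put
\[
m=\big\lceil8h/b+8\sqrt{h/\ell}\,\big\rceil,\qquad u_*=3mb .
\]
Since $h\ge\ell$, we have $u_*\le24h+27b\sqrt{h/\ell}\le\log(1/\eta)$ if $C_{\ref{thm:eigenvector}}$ is large. By \eqref{eq:smallball}, it suffices to prove that $f_\tau(u_*)\ge h$. Suppose that $f_\tau(u_*)<h$. No multiple of $v$ is rich, so
\begin{equation}\label{eq:step}
f_\tau(u)-f_\tau(u-b)\ge\tfrac13\big(\Gamma(u)-C_{\ref{prop:rich}}\big)\qquad(u\le u_*).
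\end{equation}

\emph{The first scale.} Let $F$ index the $\lfloor\gamma n\rfloor$ coordinates of $v$ of largest absolute value. The eigenvector equation gives $(M_nv_F)_{F^c}=-((M_n-\lambda)v_{F^c})_{F^c}$. Hence, on $\CS_{[n]}$,
\[
n^{-1/2}\le\|v_F\|_\infty\le8n^{3/2}L\,\|v_{F^c}\|_\infty .
\]
So at least $\gamma n$ coordinates of $Tv$ have absolute value at least $1$. Since $tn\ge h\ge\log n$, \eqref{eq:LO} gives $f_t(b)\ge1$. Lemma \ref{lem:twoscale}, with scales $0$ and $T$, now gives $\Gamma(b)\ge\ell-C_{\ref{lem:twoscale}}$. By \eqref{eq:step},
\begin{equation}\label{eq:linear}
f_\tau(u)-f_\tau(u-b)\ge\ell/4\qquad(b\le u\le u_*).
\end{equation}

\emph{Growth of $\Gamma$.} Call $u$ \emph{flat} if $f_\tau(u)-f_\tau(u-\ell)\le\ell/2$. We claim that
\begin{equation}\label{eq:flat}
\Gamma(u+b)-\Gamma(u)\ge\ell/5\qquad\text{for every flat }u\in[0,u_*-b].
\end{equation}
If $f_t(u+b)-f_t(u)<1$, then the left side is at least $\ell/4-1\ge\ell/5$ by \eqref{eq:linear}. Otherwise Lemma \ref{lem:twoscale}, with scales $e^u$ and $e^{u+b}$, gives
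\[
f_\tau(u+b)-f_\tau(u-\ell)\ge f_t(u+b)-f_t(u)+\ell-C_{\ref{lem:twoscale}} .
\]
As $u$ is flat, the left side of \eqref{eq:flat} is then at least $\ell/2-C_{\ref{lem:twoscale}}\ge\ell/5$.

Consider the intervals $[2jb,(2j+1)b]$ for $0\le j<m$. Across an interval with no flat point, $f_\tau$ increases by at least $\lfloor b/\ell\rfloor\ell/2\ge b/4$. There are at most $4h/b\le m/2$ such intervals. For each of the other values of $j$, \eqref{eq:flat} shows that $\Gamma$ increases by at least $\ell/5$ across $[2jb,(2j+2)b]$. Therefore $\Gamma(2mb)\ge m\ell/10$.

\emph{Conclusion.} Summing \eqref{eq:step} over $u=(2m+1)b,\dots,3mb$ gives
\[
f_\tau(u_*)\ge\frac m3\Big(\frac{m\ell}{10}-C_{\ref{prop:rich}}\Big)\ge\frac{m^2\ell}{60}>h,
\]
which is a contradiction.
\end{proof}

\section{Eigenvalue Gaps}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:eigenvector} to each principal $(n-1)\times(n-1)$ submatrix $M'$ of $M_n$, with $4h$ in place of $h$. This is allowed if the constant $c$ in Theorem \ref{thm:main} is small enough, and then also $\log((n-1)/(4h))\ge\frac12\log(n/h)$. For large $C$, the resulting value of $\eta$ is therefore at least $\nu\sqrt n$.

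Suppose that $\delta_{min}\le\nu$ and $\|M_n\|\le L$. Then \eqref{eq:reduction} holds for one of at most $n^2$ pairs $(i,j)$, and the corresponding submatrix has $\|M'\|\le L$. For fixed $(i,j)$, we choose $w$ as a measurable function of $M'$. The vector $x$ is a deterministic shift of a vector of independent copies of $\xi$, and is independent of $M'$. Thus, for a constant $c'>0$,
\[
\P\big(\delta_{min}\le\nu\text{ and }\|M_n\|\le L\big)\le n^2\big(2\alpha^4+e^{-c'n}\big).
\]
This is at most $\alpha$ when $e^{-cn}\le\alpha\le1/n$, provided that $c\le c'/2$ and $n$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Separate the first two coordinates and write
\[
N_n=\begin{pmatrix}N_0&Y^T\\ Y&B\end{pmatrix},\qquad
M=\begin{pmatrix}M_0&0\\0&(L/2)I\end{pmatrix},\qquad
\Phi=N_0-Y^T\big((L/2)I+B\big)^{-1}Y .
\]
Since $\|N_n\|\le Kn$ and $L\ge n^3$, we have $\|\Phi\|\le2K+1$. We will choose a symmetric $M_0$ with $\|M_0\|\le2K+2$, which ensures that $\|M_n\|\le L$. For $x\in\R^2$, the matrix $M_n$ sends $(x,-((L/2)I+B)^{-1}Yx)$ to $((M_0+\Phi)x,0)$. By the min-max principle, two eigenvalues of $M_n$ have absolute value at most $\|M_0+\Phi\|$. Hence
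\[
\delta_{min}\le2\|M_0+\Phi\| .
\]
We give two choices of $M_0$.

First, $\Phi$ lies in a bounded set in the three-dimensional space of symmetric $2\times2$ matrices. Cover this set by $O_K(\alpha^{-3/4})$ balls of radius $\alpha^{1/4}/2$, and let $-M_0$ be the center of the most likely ball. Then $\P(\delta_{min}\le\alpha^{1/4})>\alpha$.

Second, let $k=\lfloor\frac15\sqrt{h/\log n}\rfloor\ge1$, and truncate the Neumann series for $\Phi$:
\[
\Phi_k=N_0+\sum_{j=0}^{k-1}(-2/L)^{j+1}Y^TB^jY,\qquad
\|\Phi-\Phi_k\|\le2Kn\,(2Kn/L)^{k+1}\le\tfrac12L^{-k/2}.
\]
The matrix $\Phi_k$ is determined by $k+1$ symmetric integer $2\times2$ matrices with entries of absolute value at most $(Kn)^{k+1}$. So it takes at most $n^{6(k+1)^2}\le n^{24k^2}<\alpha^{-1}$ values. Let $-M_0$ be its most likely value. Then $\P(\delta_{min}\le L^{-k/2})>\alpha$.

Use whichever choice has the smaller threshold. That threshold is at most the geometric mean $\alpha^{1/8}L^{-k/4}$ of the two, and $k\ge\frac1{10}\sqrt{h/\log n}$.
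\end{proof}

\end{document}
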